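# The Computational Price of Fairness with Noisy Protected Groups and Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When protected groups are seen only through a proxy, one can require a model to be fair for every true grouping consistent with the proxy. Efficient methods for this are conservative. We determine how conservative they must be for statistical parity in total variation, on a finite population, when the numbers of outputs and proxy values are part of the input. Suppose $m$ equal-sized groups are mislabeled at rate $\gamma\le 1/2$, with errors split evenly among groups but placed arbitrarily among individuals. Put $\rho=\gamma/(m-1)$, and let the fairness slack satisfy $\alpha\ge\gamma\rho^r$ for a fixed $r$. If $\mathrm P\ne\mathrm{NP}$, the best fraction of the optimal gain over a constant model that can be guaranteed in polynomial time is

$$\Theta_r\Big(\min\Big\{1,\ \frac{\alpha}{\gamma}+\sqrt{\rho\ln(1/\rho)}\Big\}\Big).$$

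One semidefinite relaxation attains this fraction. For two groups there is a transition at $\alpha\asymp\gamma^{3/2}\sqrt{\ln(1/\gamma)}$. Above it, shrinking a naïve solution toward a constant model is optimal up to a constant factor. Below it, shrinkage keeps deteriorating and the relaxation does not. For proxies with only $m$ values, we prove hardness when the slack is part of the input, and give a reduction from refuting random constraint satisfaction problems when it is fixed.

## 1 Introduction

Group fairness criteria refer to attributes that a decision maker often cannot see. What is available is a proxy, such as a survey answer or a postal code, together with a table of the true groups' frequencies at each proxy value. The table says how many people are mislabeled, but not which ones.

Wang et al. (2020) proposed enforcing fairness against all the possibilities. They gave two methods for binary classifiers: distributionally robust optimization (DRO) over a total variation (TV) ball, and a finer method based on soft group assignments. Both cost accuracy in their experiments, DRO generally more so. Their convergence guarantee for the finer method needs a nonconvex optimization oracle, and they left the conservatism of DRO to future work. This raises a basic question: *how much of the cost of robustness can an efficient algorithm avoid?*

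The question matters most for models with many outputs, such as recommenders, multiclass classifiers and discrete representations. Consider an $m$-valued proxy with small uniform noise $\gamma$, and slack $\alpha\ll\gamma$. With two outputs, no robustly fair model beats a constant model by more than $O(\alpha/\gamma)$. With many outputs, robust fairness can cost nothing, while DRO still gains only $O(\alpha/\gamma)$. But the exact problem then has exponentially many constraints.

**Contributions:** We study randomized models on a finite population under statistical parity in TV. The noise parameters $\gamma,\rho$ are defined for any table in Section 3, and $\tau=\sqrt{\rho\ln(1/\rho)}$.

1. We give a polynomial-time method that is fair for every consistent true grouping. It keeps an $\Omega_r(\min\{1,\alpha/\gamma+\tau\})$ fraction of the optimal gain when $\alpha\ge\gamma\rho^r$, and a $\sqrt\rho/16$ fraction at every slack (Section 5).
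2. We prove matching NP-hardness under uniform noise, for every fixed number of groups, noise rate and slack in this range, when the proxy may take many values. At slack $\alpha\ge5\gamma\tau$, it is NP-hard to tell whether fairness is free or destroys all but a $3\alpha/\gamma$ fraction of the gain (Section 6.1).
3. For $m$-valued proxies, we show that the ratio is $O(\tau)$ if the slack is part of the input, unless $\mathrm P=\mathrm{NP}$. At fixed slack, beating our ratio by a large constant factor would refute random constraint satisfaction problems (Section 6.2).

The method replaces soft group assignments by vectors. Grothendieck's inequality alone gives the ratio $\sqrt\rho/16$. To reach the optimal order, we turn the vectors into a grouping using Gaussian likelihood ratios, and show that this grouping can be made to respect the table at all proxy values at once.

## 2 Related work

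**Fairness with noisy protected groups:** Our uncertainty set follows Kallus et al. (2022) and Wang et al. (2020). Lamy et al. (2019) and Celis et al. (2021a) assume random label flips, and Celis et al. (2021b) treat adversarial flips for binary classifiers. Hou and Zhang (2024) obtain minimax rates when true groups are available in training. Among works with many outputs, the closest is Duppala et al. (2024), who give a robust fair $k$-center algorithm. Their constraints apply to each cluster separately and reduce to polynomially many inequalities. Parity in TV (Dwork et al., 2012) couples the outputs, and protects against every downstream use of them (Madras et al., 2018). We know of no earlier approximability result for its robust version.

**Robust optimization:** A noise table acts like a family of uncertainty budgets (Bertsimas and Sim, 2004). Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016) study conservative reformulations of sums of piecewise linear functions, the latter including semidefinite ones. Our subject is the utility that any efficient method can keep at a given slack.

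**Approximation algorithms:** Our use of Grothendieck's inequality follows Alon and Naor (2006). Our nonnegativity and spreading constraints come from relaxations of small-set expansion (Raghavendra et al., 2010). Gaining a logarithm from Gaussian tails appears in Charikar et al. (2009). Ghoshal and Lee (2022) find the approximability of densest subgraph at small relative size, assuming the Small Set Expansion Hypothesis. Our lower bounds use the theorem of Chan (2016) and a constraint–literal construction in the style of Feige (2002).

## 3 Optimization problem setup

Let $X$ be drawn from a given distribution with full support on a finite population $\mathcal X$, such as an empirical distribution. Each $x$ has a noisy group $\hat G(x)\in[\hat m]$. Write $\hat\pi_k=P(\hat G=k)>0$, and $\mathbb E_k$ for expectation given $\hat G=k$. About the true group $G\in[m]$ we know only the table $q_{jk}=P(G=j\mid\hat G=k)$. Let $\pi_j=\sum_k\hat\pi_kq_{jk}>0$. The possible functions $P(G=j\mid X=\cdot)$ form the set

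$$\mathcal W_j=\{w:\mathcal X\to[0,1]\ :\ \mathbb E_kw=q_{jk}\text{ for all }k\}.$$

A *model* $\theta$ assigns each $x$ a distribution $\theta(x)$ over $K$ outputs, which is sampled with fresh randomness. Let $\bar\theta=\mathbb E\,\theta(X)$. The worst-case violation for group $j$ is

$$V_j(\theta)=\max_{w\in\mathcal W_j}TV\Big(\frac{\mathbb E[w\theta]}{\pi_j},\bar\theta\Big)=\max_{w\in\mathcal W_j,\ s\in[-1,1]^K}\frac{\mathbb E[w\langle\theta-\bar\theta,s\rangle]}{2\pi_j}.\tag{1}$$

Put $V=\max_jV_j$. Then $V(\theta)\le\alpha$ says that every binary decision based on the output has demographic parity with slack $\alpha$, for every consistent true grouping.

Given utilities $u(x)\in[-1,1]^K$, define the *gain* and the robust optimum by

$$F(\theta)=\mathbb E\langle u,\theta\rangle-\max_z\mathbb E\,u_z,\qquad \mathrm{OPT}(\alpha)=\max\{F(\theta):V(\theta)\le\alpha\}.\tag{2}$$

Multiclass accuracy is the case $u_z(x)=P(Y=z\mid X=x)$. All data are rational and $\alpha>0$. For fixed $K$, problem (2) is a polynomial-size linear program: enumerate $s\in\{\pm1\}^K$ and dualize the maximum over $w$. We let $K$ be part of the input.

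**Definition 1.** A deterministic algorithm has *ratio* $\beta\in[0,1]$ if, given an instance and $\delta>0$, it runs in time polynomial in the input size and $1/\delta$, and returns a model with $V(\theta)\le\alpha$ and $F(\theta)\ge\beta\,\mathrm{OPT}(\alpha)-\delta$.

Let $\rho_{jk}=\min\{q_{jk},1-q_{jk}\}$, and assume these are not all zero. Define

$$\gamma=\max_j\frac{\sum_k\hat\pi_k\rho_{jk}}{2\pi_j},\qquad \rho=\min\{\rho_{jk}:\rho_{jk}>0\},\qquad \tau=\sqrt{\rho\ln(1/\rho)}.$$

The noise is *uniform with rate* $\gamma\le1/2$ if each noisy group has a nominal true group, each nominal group has probability $1/m$, and $q_{jk}$ equals $1-\gamma$ for the nominal group and $\gamma/(m-1)$ for the others. The two meanings of $\gamma$ then agree, $\pi_j=1/m$, and $\rho=\gamma/(m-1)$.

## 4 Bounds for shrinkage and DRO

We first separate what the table determines from what it leaves open. Put

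$$b_j=\sum_k\hat\pi_kq_{jk}(\mathbb E_k\theta-\bar\theta),\qquad M(x)=\theta(x)-\mathbb E_{\hat G(x)}\theta .$$

Thus $\mathbb E_kM=0$ and $\|M(x)\|_1\le2$. Let $\sigma_j(x)=1$ if $q_{j\hat G(x)}\le1/2$, and $\sigma_j(x)=-1$ otherwise. Substitute $f=w$ where $\sigma_j=1$ and $f=1-w$ elsewhere. Then (1) becomes

$$2\pi_jV_j(\theta)=\max\big\{\langle b_j,s\rangle+\mathbb E[\sigma_jf\langle M,s\rangle]\ :\ s\in[-1,1]^K,\ 0\le f\le1,\ \mathbb E_kf=\rho_{jk}\ \forall k\big\}.\tag{3}$$

**Lemma 1** (proof in Appendix A). *For every model and every $j$:*

*(a) $\|b_j\|_1\le2\pi_jV_j\le\|b_j\|_1+4\gamma\pi_j$.*

*(b) If $s\in[-1,1]^K$, $0\le f\le1$ and $\mathbb E_kf\le\rho_{jk}$ for all $k$, then $\mathbb E[f\,|\langle M,s\rangle|]\le16\pi_jV_j$.*

To *shrink $\theta$ by $\lambda\in[0,1]$* is to use $\theta$ with probability $\lambda$ and the best constant output otherwise. This multiplies $F$, $V$, $b_j$ and $M$ by $\lambda$. The *shrinkage approach* solves the naïve linear program $\max\{F:\|b_j\|_1\le2\pi_j\alpha\ \forall j\}$, which treats $G$ as independent of $X$ given $\hat G$. It then shrinks the solution by $\alpha/(\alpha+2\gamma)$.

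When $\hat m=m$, the DRO approach requires $TV(\mathbb E_{\tilde p}\theta,\bar\theta)\le\alpha$ for every $\tilde p$ within TV distance $\gamma$ of the distribution of a noisy group.

**Proposition 1** (proof in Appendix A). *The shrinkage approach has ratio $\alpha/(\alpha+2\gamma)$. Under uniform noise with $\hat m=m$, moreover:*

*(a) every DRO-feasible model has $F\le4\alpha/\gamma$, whatever $K$ is;*

*(b) if $\gamma\le1/4$, then $\mathrm{OPT}(\alpha)\le13\sqrt K\,\alpha/\gamma$.*

Example 1 below has $\mathrm{OPT}(\alpha)=1$. So the worst-case ratio of DRO is $O(\alpha/\gamma)$, no better in order than that of shrinkage.

## 5 Robust approach: Vector group assignments

### 5.1 Constraints with vector group assignments

We relax (3), replacing $s_z$ by a unit vector $v_z$, and $f(x)$ by a vector $a_x$ together with a number $t_x\in[0,1]$. For all $x,x',z,k$ we require

$$\|a_x\|^2\le t_x,\quad|\langle a_x,v_z\rangle|\le t_x,\quad\langle a_x,a_{x'}\rangle\ge0,\quad\mathbb E_kt_X\le\rho_{jk},\quad\|\mathbb E_ka_X\|^2\le\rho_{jk}^2.\tag{4}$$

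These conditions are linear in $t$ and the Gram matrix of the vectors. Define

$$S_j(\theta)=\max_{(4)}\ \mathbb E\Big[\sigma_j(X)\sum_zM_z(X)\langle a_X,v_z\rangle\Big],\qquad R(\theta)=\max_j\frac{\|b_j\|_1+S_j(\theta)}{2\pi_j}.$$

The feasible set (4) does not depend on $\theta$, so $R$ is convex. It is evaluated by $m$ semidefinite programs.

**Theorem 1** (proof in Appendix B.1). *For each integer $r\ge1$ there is a constant $C_r$ such that, for every noise table and every model,*

$$V\le R\le\min\Big\{V+2\gamma,\ \ \frac{16V}{\sqrt\rho},\ \ \frac{C_r(V+\gamma\rho^r)}{\tau}\Big\}.$$

The constants do not depend on the numbers of individuals, outputs or groups.

### 5.2 Robust optimization with vector group assignments

The method is to solve the convex program

$$\max_\theta\ F(\theta)\quad\text{s.t.}\quad R(\theta)\le\alpha.\tag{5}$$

**Theorem 2** (proof in Appendix B.2). *For every noise table, solving (5) gives an algorithm with ratio at least $\max\{\alpha/(\alpha+2\gamma),\sqrt\rho/16\}$. If $\alpha\ge\gamma\rho^r$, its ratio is at least $c_r\min\{1,\alpha/\gamma+\tau\}$, where $c_r>0$ depends only on $r$.*

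**Example 1 (fairness can be free).** Take uniform noise with $\hat m=m$. Each individual has tastes $y$, uniform on $\{\pm1\}^L$ and independent of $\hat G$. The outputs are pairs $(i,\xi)\in[L]\times\{\pm1\}$, with utility $\xi y_i$. Let $\theta$ output $(i,y_i)$ for a uniform $i$. Its gain is $1$, the largest possible.

Here $b_j=0$ and $\sum_zM_zv_z=\frac1{2L}\sum_iy_i(v_{(i,1)}-v_{(i,-1)})$, whose mean squared norm in each noisy group is at most $1/L$. By Cauchy–Schwarz,

$$S_j\le\sum_k\hat\pi_k\sqrt{\rho_{jk}/L}\le2\gamma\pi_j/\sqrt{\rho L}.$$

So (5) has value $1$ once $L\ge\gamma^2/(\alpha^2\rho)$, while DRO gains at most $4\alpha/\gamma$.

## 6 Limits of efficient approaches

### 6.1 Proxies with many values

**Theorem 3** (proof in Appendix C.1). *Fix $m\ge2$ and rationals $\gamma\in(0,1/2]$ and $\alpha>0$ with $\rho=\gamma/(m-1)\le1/4$. Consider instances with uniform noise, with $K$ and $\hat m$ part of the input. It is NP-hard to distinguish*

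$$\mathrm{OPT}(\alpha)\ge\min\Big\{1,\frac{\alpha}{5\gamma\tau}\Big\}\qquad\text{from}\qquad\mathrm{OPT}(\alpha)\le\frac{3\alpha}\gamma,$$

*whenever the first bound exceeds the second, even if the unconstrained optimal gain is $1$. Hence no algorithm has ratio above $\max\{3\alpha/\gamma,15\tau\}$ unless $\mathrm P=\mathrm{NP}$. This bound on the ratio also holds for multiclass accuracy.*

If $\rho>1/4$ then $15\tau>1$, and the bound on the ratio is trivial. Theorems 2 and 3 therefore give our main result.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $m\ge2$, a uniform noise rate $\gamma\le1/2$ and a slack $\alpha\ge\gamma\rho^r$. With $K$ and $\hat m$ part of the input, the supremum $\beta^*$ of attainable ratios satisfies*

$$c_r\min\{1,\alpha/\gamma+\tau\}\ \le\ \beta^*\ \le\ 15\min\{1,\alpha/\gamma+\tau\}.$$

For $\alpha\ge\gamma\tau$, no efficient method improves on the worst-case ratio of shrinkage by more than a constant factor. For $\gamma\rho^r\le\alpha\le\gamma\tau$, the best ratio stays of order $\tau$. It then exceeds the ratios of shrinkage and DRO by a factor $\Omega_r(\gamma\tau/\alpha)$.

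### 6.2 Proxies with $m$ values

Let $Q\ge4$ be a power of two and $L=Q-1$. Let $H\subset\{\pm1\}^L$ consist of the rows of the $Q\times Q$ Sylvester–Hadamard matrix, with the constant column deleted. It is a group under coordinatewise multiplication, and its coordinates are unbiased and pairwise independent.

A *Hadamard instance* has disjoint variable sets $\mathcal N_1,\dots,\mathcal N_L$ and a distribution over constraints $C=(\nu_1,\dots,\nu_L;\omega)$, with $\nu_i\in\mathcal N_i$ and $\omega\in\{\pm1\}^L$. A $\pm1$ assignment $A$ satisfies $C$ if $A(C):=(\omega_iA(\nu_i))_i$ lies in $H$. The *value* of the instance is the largest probability of satisfaction. A *random instance of density $B$* has $n$ variables in each set and $Bn$ independent uniform constraints.

**Theorem 4** (proof in Appendix C.2). *Fix $m$ and $\gamma$ as in Theorem 3, and consider uniform noise with $\hat m=m$.*

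*(a) If $\alpha$ is part of the input, no algorithm has a constant ratio above $20\tau$ unless $\mathrm P=\mathrm{NP}$.*

*(b) Fix $\alpha$, and suppose an algorithm has ratio above $\max\{3\alpha/\gamma,21\tau\}$. Then for some constants $L$, $B$ and $\eta>0$, a polynomial-time test accepts a random Hadamard instance of density $B$ with probability $1-o(1)$, and accepts no instance of value at least $1-\eta$.*

Part (a) matches Theorem 2 within a factor $O(\sqrt{\ln(1/\rho)})$. Tests of the kind in (b) are conjectured not to exist for predicates that support a pairwise independent distribution (Barak et al., 2013, extending Feige, 2002).

## 7 Conclusion

With many outputs, much of the cost of robustness to noisy groups can be computational. Corollary 1 determines this cost up to constants, for uniform noise, many-valued proxies and slack at least polynomial in the noise.

A factor $\sqrt{\ln(1/\rho)}$ remains open when $\alpha/\gamma$ is smaller than every fixed power of $\rho$. For $\hat m=m$ at fixed slack, our lower bound rests on an average-case conjecture. We have not optimized constants or studied generalization to individuals outside the given population.

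## Broader Impact

Example 1 shows that a conservative constraint can reject a model that is both useful and fair for all consistent groupings. Tighter certificates may therefore reduce the pressure to collect sensitive data. Our guarantees require a correct noise table and randomized decisions. They do not address whether statistical parity, or the chosen groups, suit a given application.

## A Proofs for Section 4

**Proof of Lemma 1.** (a) Taking $f=\rho_{j\hat G}$ in (3) gives the first inequality. The second follows from $|\langle M,s\rangle|\le2$ and $\mathbb Ef\le2\gamma\pi_j$.

(b) Let $\phi=\sigma_j\langle M,s\rangle$ and $f_1=f\mathbf 1\{\phi>0\}$. In noisy group $k$, put $f_2=f_1+\lambda_k(1-f_1)$, where

$$\lambda_k=\frac{\rho_{jk}-\mathbb E_kf_1}{1-\mathbb E_kf_1}\in[0,\tfrac12].$$

Then $f_2$ is feasible in (3). Since $\mathbb E_k\phi=0$, we have $\mathbb E_k[f_2\phi]=(1-\lambda_k)\mathbb E_k[f\phi_+]$. Hence

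$$\tfrac12\mathbb E[f\phi_+]\le2\pi_jV_j+\|b_j\|_1\le4\pi_jV_j.$$

Add the same bound for $-s$. ∎

**Proof of Proposition 1.** By Lemma 1(a), the naïve program has value at least $\mathrm{OPT}(\alpha)$, and its solution has $V\le\alpha+2\gamma$. This gives the ratio of shrinkage. For the other claims we use

$$F(\theta)\le\mathbb E\langle u,\theta-\bar\theta\rangle\le\mathbb E\|\theta-\bar\theta\|_1.$$

(a) Let $\hat p$ be the distribution of one noisy group. For every $x$, the mixture of $\hat p$ with weight $1-\gamma$ and a point mass at $x$ with weight $\gamma$ lies in the TV ball. Comparing two such mixtures gives $\gamma\,TV(\theta(x),\theta(x'))\le2\alpha$. So $\|\theta(x)-\bar\theta\|_1\le4\alpha/\gamma$.

(b) Let $V(\theta)\le\alpha$. Apply Lemma 1(b) with $f=\rho_{j\hat G}$ and sum over $j$. Since $\sum_j\rho_{jk}=2\gamma$, we get $\mathbb E|\langle M,s\rangle|\le8\alpha/\gamma$. For uniformly random signs, Khintchine's inequality gives $\mathbb E_s|\langle M,s\rangle|\ge\|M\|_2/\sqrt2$. Therefore $\mathbb E\|M\|_1\le8\sqrt{2K}\,\alpha/\gamma$.

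Index the noisy groups by their nominal groups. Then $b_j=(1-\gamma-\rho)(\mathbb E_j\theta-\bar\theta)/m$, so Lemma 1(a) gives $\|\mathbb E_j\theta-\bar\theta\|_1\le4\alpha\le\alpha/\gamma$. Finally, $8\sqrt{2K}+1\le13\sqrt K$. ∎

## B Proofs for Section 5

We use two standard results.

* **Grothendieck's inequality** (see Alon and Naor, 2006). For a real matrix $N$ and vectors $a_x,v_z$ of norm at most one, $\sum_{x,z}N_{xz}\langle a_x,v_z\rangle\le1.8\max_{s\in\{\pm1\}^K}\sum_x|\sum_zN_{xz}s_z|$.
* **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). If $g$ is a standard Gaussian vector and $B$ is $\ell$-Lipschitz, then $P(B(g)>\mathbb EB(g)+t)\le\exp(-t^2/(2\ell^2))$ for $t>0$.

### B.1 Proof of Theorem 1

Fix $j$, and write $\sigma=\sigma_j$ and $\rho_k=\rho_{jk}$. The maximum in (3) is attained at some $f$ and some $s\in\{\pm1\}^K$. The one-dimensional choice $v_z=s_z$, $a_x=t_x=f(x)$ satisfies (4). Hence $V\le R$.

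For the upper bounds, recall that $\|b_j\|_1\le2\pi_jV_j$, so it remains to bound $S_j$. Fix an optimal solution of (4). In noisy groups with $\rho_k=0$ we have $t_x=0$ and $a_x=0$. We omit these groups from all sums below and set $f=0$ on them.

**First bound.** We have $S_j\le\mathbb E[t_X\|M\|_1]\le4\gamma\pi_j$, so $R\le V+2\gamma$.

**Second bound.** Apply Grothendieck's inequality to the vectors $a_x/\sqrt{t_x}$ (zero if $t_x=0$) and $v_z$. This gives

$$S_j\le1.8\max_s\mathbb E\big[\sqrt{t_X}\,|\langle M,s\rangle|\big].$$

The function $f=\sqrt{\rho t}$ lies in $[0,1]$ and has $\mathbb E_kf\le\sqrt{\rho\rho_k}\le\rho_k$. By Lemma 1(b), $S_j/(2\pi_j)\le14.4V_j/\sqrt\rho$. So $R\le16V/\sqrt\rho$.

**Third bound.** We construct a random pair $(s,f)$ to which Lemma 1(b) applies.

*Step 1: a nearly linear rounding function.* Let $g_0$ be standard normal, and let $\mathrm{He}_i$ be the probabilists' Hermite polynomials. The Gram matrix of $\mathrm{He}_0,\dots,\mathrm{He}_{4r-1}$ under Gaussian measure restricted to $[-1,1]$ is invertible. So there is a function $\psi$, equal to a polynomial on $[-1,1]$ and zero elsewhere, with $|\psi|\le1$ and

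$$\mathbb E[\psi(g_0)\mathrm{He}_i(g_0)]=\kappa\,\mathbf 1\{i=1\}\qquad(0\le i<4r).$$

Here $\kappa>0$ depends only on $r$. The function $\Psi(y)=\mathbb E\,\psi(g_0+y)$ has $\Psi^{(i)}(y)=\mathbb E[\psi(g_0+y)\mathrm{He}_i(g_0)]$, which is at most $\sqrt{i!}$ in absolute value. Taylor's theorem gives

$$|\Psi(y)-\kappa y|\le|y|^{4r}.\tag{6}$$

*Step 2: likelihood ratios.* Let $g$ be a standard Gaussian vector in the span of the solution. For $x$ in noisy group $k$, define

$$\zeta=\frac{\tau}{\sqrt{128r}},\qquad\bar t_x=\max\{t_x,\rho_k\},\qquad h_x=\frac{\zeta a_x}{\bar t_x},\qquad\Lambda_x=\exp\big(\langle g,h_x\rangle-\tfrac12\|h_x\|^2\big).$$

Put $s_z=\psi(\langle g,v_z\rangle)$. By (4),

$$\rho\le\bar t_x\le1,\qquad\mathbb E_k\bar t_X\le2\rho_k,\qquad\|h_x\|^2\le\zeta^2/\bar t_x,\qquad|\langle h_x,v_z\rangle|\le\zeta\le\rho^{1/4}.$$

Weighting by $\Lambda_x$ shifts the mean of $g$ to $h_x$, so $\mathbb E_g[\Lambda_xs_z]=\Psi(\langle h_x,v_z\rangle)$. Using (6) and $\|M\|_1\le2$,

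$$\kappa\zeta S_j\le\mathbb E_g\mathbb E\big[\sigma\bar t_X\Lambda_X\langle M,s\rangle\big]+4\rho^r\sum_k\hat\pi_k\rho_k.\tag{7}$$

The weights $\bar t_x\Lambda_x$ are unbounded, and their group means are controlled only on average over $g$. The next two steps repair these defects.

*Step 3: capping the weights.* Let $y_x=1+\frac14\ln(1/\bar t_x)$ and $\Gamma_x=e^{y_x}=e\,\bar t_x^{-1/4}$. For $i=1,2$, the function $t(1+\frac14\ln(1/t))^i$ increases on $(0,1]$. Therefore

$$\bar t_xy_x\ge\tfrac14\rho\ln(1/\rho),\qquad\bar t_xy_x^2\ge\tfrac1{16}\rho\ln^2(1/\rho).$$

It follows that $\|h_x\|^2\le y_x$ and $\|h_x\|^2\le y_x^2/(8r\ln(1/\rho))$. Shifting the mean again,

$$\mathbb E_g(\Lambda_x-\Gamma_x)_+\le\mathbb E_g\big[\Lambda_x\mathbf 1\{\Lambda_x>\Gamma_x\}\big]=P\big(\langle g,h_x\rangle>y_x-\tfrac12\|h_x\|^2\big)\le P\big(\langle g,h_x\rangle>\tfrac12y_x\big)\le\rho^r.\tag{8}$$

*Step 4: respecting the table.* Let $B_k(g)=\mathbb E_k[\bar t_X\min\{\Lambda_X,\Gamma_X\}]$. Its mean is at most $2\rho_k$, and it never exceeds $2e\rho^{-1/4}\rho_k$. It is continuous, and off finitely many hyperplanes its gradient is

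$$\zeta\,\mathbb E_k\big[\Lambda_X\mathbf 1\{\Lambda_X<\Gamma_X\}\,a_X\big].$$

The coefficients of $a_X$ inside this expectation lie in $[0,e\rho^{-1/4}]$, and the $a_x$ have nonnegative inner products. So the gradient has norm at most

$$e\zeta\rho^{-1/4}\|\mathbb E_ka_X\|\le e\zeta\rho^{-1/4}\rho_k.$$

Gaussian concentration, together with $\sqrt\rho\ln^2(1/\rho)\le16/e^2$, gives

$$P(B_k>3\rho_k)\le\exp\Big(-\frac{64r}{e^2\sqrt\rho\ln(1/\rho)}\Big)\le\rho^{4r}.\tag{9}$$

*Step 5: conclusion.* For $x$ in noisy group $k$, set

$$f(x)=\tfrac13\,\bar t_x\min\{\Lambda_x,\Gamma_x\}\,\mathbf 1\{B_k\le3\rho_k\}.$$

For every $g$ we have $0\le f\le e/3<1$ and $\mathbb E_kf\le\rho_k$, so Lemma 1(b) applies. Also $\bar t_x\Lambda_x-3f(x)\ge0$, and (8) and (9) give

$$\mathbb E_g\mathbb E_k[\bar t_X\Lambda_X-3f]\le2\rho_k\rho^r+2e\rho_k\rho^{4r-1/4}\le8\rho_k\rho^r.$$

Substitute into (7), using $|\langle M,s\rangle|\le2$ and $\sum_k\hat\pi_k\rho_k\le2\gamma\pi_j$:

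$$\kappa\zeta S_j\le48\pi_jV_j+40\pi_j\gamma\rho^r.$$

Since $\zeta=\tau/\sqrt{128r}$ and $\tau<1$, the third bound follows. ∎

### B.2 Proof of Theorem 2

Let $\theta^*$ attain $\mathrm{OPT}(\alpha)$. Shrinking by $\lambda$ multiplies both $F$ and $R$ by $\lambda$. So the value of (5) is at least $\min\{1,\alpha/R(\theta^*)\}\,\mathrm{OPT}(\alpha)$.

By Theorem 1, $R(\theta^*)\le\min\{\alpha+2\gamma,16\alpha/\sqrt\rho\}$. If $\alpha\ge\gamma\rho^r$, then also $R(\theta^*)\le2C_r\alpha/\tau$. These give the stated ratios, because $\alpha/(\alpha+2\gamma)\ge\frac13\min\{1,\alpha/\gamma\}$. Fairness follows from $V\le R$.

The bounded semidefinite programs defining $S_j$ provide a weak separation oracle for (5). The ellipsoid method (Grötschel et al., 1988) therefore finds a model with $R\le\alpha+\delta'$ and gain at least the value of (5) minus $\delta'$, in time polynomial in the input size and $\log(1/\delta')$. Shrinking by $\alpha/(\alpha+\delta')$ restores exact feasibility and loses at most $2\delta'/\alpha$ more. Take $\delta'=\delta\min\{1,\alpha\}/3$. ∎

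## C Proofs for Section 6

We use the following case of Chan (2016, Theorem 1.1), whose instances are $L$-partite as in Section 6.2.

**Theorem (Chan).** *For fixed $Q\ge4$ and $\eta>0$, it is NP-hard to distinguish Hadamard instances of value at least $1-\eta$ from those of value at most $Q2^{-L}+\eta$.*

We call these instances *high* and *low*. Throughout, $Q$ is the largest power of two with $Q\le1/\rho$, and $\eta\le\min\{Q2^{-L},1/4\}$. Put $\lambda=2\sqrt{\ln(1/\rho)/L}$. Since $\rho\le1/4$, we have $Q\ge4$ and $L\ge3/(8\rho)$. Thus

$$\lambda\le3.27\tau,\qquad\rho\le0.43\tau,\qquad m\rho\le2\gamma,\qquad2e^{-L\lambda^2/2}=2\rho^2.\tag{10}$$

### C.1 Proof of Theorem 3

Take also $\eta\le\alpha/(2\gamma)$.

**Construction.** An individual is a triple $x=(C,l,c)$. The constraint $C=(\nu_1,\dots,\nu_L;\omega)$ is drawn from the instance, and $l\in[m]$ and $c\in H$ are uniform, all independently. The noisy group is $(C,l)$, with nominal group $l$.

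The outputs are the literals $(\nu,\xi)$, for each variable $\nu$ and sign $\xi$, and an abstention $\perp$. Individual $x$ *likes* the $L$ literals $(\nu_i,\omega_ic_i)$. Liked literals have utility $1$, abstention has utility $0$, and other literals have utility $-1$. Each literal is liked with probability at most $1/2$, so the best constant output has utility $0$. The model $\theta^\circ$ that outputs a uniformly random liked literal has gain $1$.

**Low instances.** We show that $V(\theta^\circ)\le5\gamma\tau$. Since $\theta^\circ$ ignores $l$, we have $b_j=0$. Its mean over a noisy group is uniform on the $2L$ literals of that constraint's variables. So its centered part $M^\circ$ satisfies

$$\langle M^\circ(x),s\rangle=\phi_A(x):=\frac{\langle c,A(C)\rangle}L,\qquad\text{where }A(\nu)=\frac{s_{(\nu,1)}-s_{(\nu,-1)}}2\in[-1,1].$$

By (3), $V_j$ is at most the maximum of $\frac m2\mathbb E[f|\phi_A|]$ over such $A$ and over $0\le f\le1$ with $\mathbb Ef=2\gamma/m$. This expression is convex in $A$, so we may assume that $A$ is a $\pm1$ assignment.

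For any $y\in\{\pm1\}^L$, multiplying $A$ by $y_i$ on $\mathcal N_i$ gives another assignment. Since the instance is low, $P(A(C)\in yH)\le2Q2^{-L}$. So each coset of $H$ has at most twice its probability under the uniform distribution.

The function $y\mapsto P_c(|\langle c,y\rangle|>\lambda L)$ is constant on cosets. By Hoeffding's inequality, its mean under uniform $y$ is at most $2\rho^2$. Hence $P(|\phi_A|>\lambda)\le4\rho^2$. Since $|\phi_A|\le1$, (10) gives

$$V_j(\theta^\circ)\le\frac m2\Big(\frac{2\gamma\lambda}m+4\rho^2\Big)\le\gamma(\lambda+4\rho)\le5\gamma\tau.\tag{11}$$

Shrinking $\theta^\circ$ shows that $\mathrm{OPT}(\alpha)\ge\min\{1,\alpha/(5\gamma\tau)\}$.

**High instances.** Let $A$ satisfy a $1-\eta$ fraction of the constraints. For $d\in H$, define $s^d$ by

$$s^d_{(\nu,\xi)}=\xi A(\nu)d_i\quad(\nu\in\mathcal N_i),\qquad s^d_\perp=0.$$

These vectors average to zero over $d$. Put $d(x)=c\cdot A(C)$, the coordinatewise product, if $A$ satisfies $C$, and $d(x)=c$ otherwise. Within every noisy group, $d(X)$ is uniform on $H$.

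If $A$ satisfies $C$, then $s^{d(x)}$ equals $1$ on every literal that $x$ likes, so $u(x)\le s^{d(x)}$ coordinatewise. Every model therefore satisfies

$$F(\theta)\le\mathbb E\langle\theta(X),s^{d(X)}\rangle+2\eta.$$

For $j\in[m]$ and $d\in H$, let $w(x)=1-\gamma$ if $l=j$, and $w(x)=\rho Q\,\mathbf 1\{d(x)=d\}$ otherwise. Then $w\in\mathcal W_j$, because $\rho Q\le1$. Insert $(w,s^d)$ in (1) and average over $d$. The terms with $l=j$ vanish, leaving

$$V(\theta)\ge\frac{m\rho}2\,\mathbb E\big[\mathbf 1\{l\ne j\}\langle\theta(X)-\bar\theta,s^{d(X)}\rangle\big].$$

Now average over $j$ and use $\mathbb E\,s^{d(X)}=0$:

$$V(\theta)\ge\frac\gamma2\,\mathbb E\langle\theta(X),s^{d(X)}\rangle.\tag{12}$$

Hence $\mathrm{OPT}(\alpha)\le2\alpha/\gamma+2\eta\le3\alpha/\gamma$.

**The ratio.** If $\beta>\max\{3\alpha/\gamma,15\tau\}$, then $\beta\min\{1,\alpha/(5\gamma\tau)\}>3\alpha/\gamma$. With a small constant $\delta$, the gain returned by an algorithm of ratio $\beta$ separates low instances from high ones.

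For multiclass accuracy, set $P(Y=z\mid X=x)=(1+u_z(x))/(2L+1)$. These numbers sum to one over $z$, and all gains are divided by the constant $2L+1$. ∎

### C.2 Proof of Theorem 4

Keep the population and outputs above, but let the noisy group be $l$ alone. Formula (1) defines $V$ as a seminorm on all arrays $\mathcal X\to\mathbb R^K$, and it vanishes on constant arrays. The functions $w$ used for (12) remain feasible, so (12) holds for every array on a high instance.

**(a)** We convert approximate optimization into a test, following the decomposition idea of Carr and Vempala (2002). Let $D$ be the array $M^\circ$ of Appendix C.1. It has mean zero given $l$, and each $D(x)$ has coordinate sum $0$ and $\ell_1$ norm $1$.

The proof of (11) used only the overall mean of $f$, so $V(D)\le5\gamma\tau$ on low instances. On high instances, $\langle D(x),s^{d(x)}\rangle$ equals $1$ when $C$ is satisfied and is at least $-1$ otherwise. So (12) gives $V(D)\ge\gamma(1-2\eta)/2\ge\gamma/4$.

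Suppose an algorithm has ratio $\beta>20\tau$, which we may take to be rational. Choose a rational $\alpha_0\in[5\gamma\tau,\beta\gamma/4)$ and set $\alpha=\alpha_0/K$. On low instances, $(\mathbf 1+D)/K$ is a feasible model.

Give arrays the inner product $(\theta,\theta')=\mathbb E\langle\theta,\theta'\rangle$ and its norm. Put $Z=\beta D/K$, $\Delta_0=0$ and $\delta=1/(10T)$. For $t=0,\dots,T-1$, run the algorithm on the utility $\Delta_t/(2T)$, rounded to multiples of $\delta$. Call its output $\theta_t$, and set

$$\Delta_{t+1}=\Delta_t+Z-(\theta_t-\bar\theta_t).$$

Each $\Delta_t$ has mean zero and entries in $[-2T,2T]$, so these utilities are valid. Before rounding, the gain of any model $\theta$ is $(\Delta_t,\theta-\bar\theta)/(2T)$, and rounding changes it by at most $2\delta$.

On a low instance, comparing $\theta_t$ with $(\mathbf 1+D)/K$ gives

$$\big(\Delta_t,\ Z-(\theta_t-\bar\theta_t)\big)\le2T\cdot5\delta=1.$$

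Each increment has norm at most $2$, so $\|\Delta_T\|^2\le6T$.

On a high instance, every $\theta_t$ still has $V(\theta_t)\le\alpha$. Hence

$$\frac{T(\beta\gamma/4-\alpha_0)}K\le T\,(V(Z)-\alpha)\le V(\Delta_T)\le\frac m2\sqrt K\,\|\Delta_T\|.$$

For $T$ a large constant multiple of $K^3$, the value of $\|\Delta_T\|$ separates the two cases in polynomial time.

**(b)** Take $\eta\le\alpha/(2\gamma)$ and the utilities of Appendix C.1. As before, high instances have $\mathrm{OPT}(\alpha)\le3\alpha/\gamma$.

Now draw a random instance. Fix $s\in\{\pm1\}^K$, let $\mu$ be its mean over all literals, and put $\phi=\langle\theta^\circ,s\rangle-\mu$. For fixed $c$ and a random constraint, the liked literals are independent, and the $i$th is uniform among the literals of $\mathcal N_i$. So $\phi$ has mean zero, and $|\phi|>\lambda$ with probability at most $2\rho^2$.

The population quantities $\mathbb E\phi$ and $P(|\phi|>\lambda)$ are averages of $Bn$ independent bounded terms, one per constraint. Apply Hoeffding's inequality and a union bound over the $2^{2Ln+1}$ choices of $s$. For a large enough constant $B$, with probability $1-o(1)$, every $s$ satisfies

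$$|\mathbb E\phi|\le\rho,\qquad P(|\phi|>\lambda)\le3\rho^2.$$

For $\theta^\circ$ we now have $b_j=0$, $\langle M,s\rangle=\phi-\mathbb E\phi$ and $|\phi|\le2$. By (3) and (10),

$$V(\theta^\circ)\le\gamma(\lambda+\rho)+3m\rho^2\le7\gamma\tau.$$

Thus $\mathrm{OPT}(\alpha)\ge\min\{1,\alpha/(7\gamma\tau)\}$ with probability $1-o(1)$. The required test runs the algorithm with a small constant $\delta$, and accepts if the returned gain exceeds $3\alpha/\gamma$. ∎
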